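\documentclass[a4paper, portrait]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\tF}{\tilde{F}}

\title{Recovering a single-peaked or analytic inflow from the average output of a bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Katriel \cite{katriel} showed that the time-averaged output of a bottleneck system falls short of its constant-inflow value by an explicit amount, which vanishes only if the periodic inflow is constant. Here we ask whether this average, known for all amplitudes and frequencies of the inflow, determines the shape of the inflow. We prove that it does, up to a shift and a reversal of time, if the inflow has one peak per period (no smoothness is required) or is real-analytic. In both cases the competing inflow may be any integrable one of the same period. Uniqueness can fail for smooth inflows with three peaks and for analytic quasi-periodic inflows, and it can fail if only the amplitude or only the frequency is varied.
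\end{abstract}

\section{Introduction}

When a nonlinear system is driven periodically, it may be that only a long-term average of its output can be measured. One would then like to know how much of the driving signal this average retains.

We study this question for the bottleneck model of Sadeghi et al. \cite{sadeghi}. By an \emph{inflow} we mean a non-negative $1$-periodic function $\sigma$ which is integrable on $[0,1]$. Functions and sets which differ on a null set are identified. When the inflow is applied with amplitude $a>0$, and the outflow constant is $\lambda>0$, the occupancy satisfies
\begin{equation}\label{de}x'(t)=a\sigma(t)(1-x(t))-\lambda x(t).\end{equation}
All solutions approach a periodic one, $x_p$, and the time-averaged output is
$$w_\sigma(a,\lambda)=\lambda\int_0^1x_p(t)dt.$$
We call $w_\sigma$ the \emph{response} of $\sigma$. To measure it one need not modify the bottleneck: a system with outflow constant $1$, fed at the rate $A\sigma(\omega t)$, has average output $\omega\,w_\sigma(A/\omega,1/\omega)$.

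Previous work has been concerned with maximizing the average output. In \cite{sadeghi} it is shown that switching between two values cannot improve on the constant inflow with the same mean $\bar\sigma$. Katriel \cite{katriel} proved the identity
$$w_\sigma(1,\lambda)=\frac{\lambda\bar\sigma}{\lambda+\bar\sigma}-\int_0^1\Big(x_p(t)-\frac{\bar\sigma}{\lambda+\bar\sigma}\Big)^2(\lambda+\sigma(t))dt,$$
and Massas and Margaliot \cite{massas} have since obtained an identity of this kind for chains of any number of sites. The identity shows that the response tells a constant inflow apart from every other inflow. Which other inflows does it single out?

Call two inflows \emph{equivalent} if they have the same response, and \emph{congruent} if $\ts(t)=\sigma(t_0+t)$ or $\ts(t)=\sigma(t_0-t)$ for some $t_0$. We will see that congruent inflows are equivalent, even though (\ref{de}) is dissipative. We say that $\sigma$ is \emph{determined} if every inflow equivalent to $\sigma$ is congruent to it.

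In section \ref{periodic} we identify the information contained in the response. In section \ref{single} we prove our main result, that every inflow with one peak per period is determined. In section \ref{analytic} we prove the same for real-analytic inflows with any number of peaks. In section \ref{limits} we construct smooth inflows with three peaks which are not determined, and we show that for no straight line in the $(a,\lambda)$-plane can the response on that line replace the full response in these theorems. The case of two peaks is left open. Section \ref{general} treats non-periodic inflows.

We have not found this question in the literature on bottlenecks, but it has relatives elsewhere. For diffusion in a periodic channel, Wolansky \cite{wolansky} conjectured that the current, as a function of voltage and temperature, determines the potential up to an additive constant and a shift, and gave a partial result for antisymmetric potentials. Our theorems apply to such diffusions, as explained in section \ref{periodic}. The problem is also an analogue, for the region under the graph of $\int_0^t\sigma$, of Matheron's covariogram problem, which was solved for planar convex bodies by Averkov and Bianchi \cite{averkov}, following \cite{bsv,bianchi}. That theorem does not apply here, since the region is unbounded and, for non-constant $\sigma$, not convex. We borrow three ideas from these works: the use of inscribed parallelograms (Lemma \ref{par}), the plan of finding a common arc and then extending it, and the recovery of two curvatures from their sum and product (section \ref{analytic}). Our way of finding the common arc, Lemma \ref{comp}, is different and requires no regularity. The three-peak example is a continuous form of the interleaving of strings used by Acharya et al. \cite{acharya}.

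\section{Periodic input rate}
\label{periodic}

Denote the amount of inflow in a window of length $s$ by
$$F_s(t)=\int_t^{t+s}\sigma(\tau)d\tau .$$
Throughout, a tilde marks the corresponding object for a second inflow $\ts$.

\begin{lemma}\label{win}
The inflows $\sigma,\ts$ are equivalent if and only if, for every $s>0$, the functions $F_s$ and $\tF_s$ have the same distribution on $[0,1]$.
\end{lemma}

Indeed, $v=1-x_p$ satisfies $v'=\lambda-(\lambda+a\sigma)v$, so that
\begin{equation}\label{v}v(t)=\lambda\int_0^\infty e^{-\lambda s-aF_s(t-s)}ds,\end{equation}
and therefore
\begin{equation}\label{lap}w_\sigma(a,\lambda)=\lambda-\lambda^2\int_0^\infty e^{-\lambda s}\int_0^1e^{-aF_s(t)}dt\,ds.\end{equation}
The inner integral is bounded and continuous in $s$. Lemma \ref{win} follows from uniqueness for the Laplace transform, used first in $\lambda$ and then in $a$.

Reversing time replaces $F_s(t)$ by $F_s(-t-s)$, so congruent inflows are equivalent. Since $F_s/s\to\sigma$ in $L^1$ as $s\to0$, equivalent inflows have the same distribution. Their Fourier coefficients also have the same moduli, because
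\begin{equation}\label{four}\int_0^1F_s(t)^2dt=\bar\sigma^2s^2+\sum_{n\geq1}|\hat\sigma_n|^2\,\frac{1-\cos2\pi ns}{\pi^2n^2}.\end{equation}

The integral in (\ref{lap}) also governs the diffusion $dX=(V-\psi'(X))dt+\sqrt{2\Theta}\,dB$ in a $1$-periodic Lipschitz potential $\psi$. By Stratonovich's formula (see \cite{reimann}), its mean velocity for $V>0$ is
$$\Theta\Big(\int_0^\infty e^{-Vs/\Theta}\int_0^1e^{(\psi(t+s)-\psi(t))/\Theta}dt\,ds\Big)^{-1}.$$
Hence, as a function of $V$ and $\Theta$, the velocity carries the same information as the response of $\sigma=c-\psi'$, where $c$ is a large constant. Theorems \ref{main} and \ref{an} below thus show that it determines $\psi$ if $\psi'$ is single-peaked or analytic, up to an additive constant, a shift and the reflection $\psi(t)\mapsto-\psi(-t)$. Theorem \ref{three} shows that for general smooth $\psi$ it does not, even when this reflection is allowed.

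\section{Single-peaked input rate}
\label{single}

We say that a periodic function $\sigma$ is \emph{single-peaked} if every set $\{\sigma>r\}$ is an arc of the circle $\mathbb{R}/\mathbb{Z}$, possibly empty or the whole circle. This means that $\sigma$ rises once and falls once in each period. Jumps, flat pieces and an unbounded peak are all allowed.

\begin{theorem}\label{main}
If $\sigma$ is a single-peaked inflow, then every inflow $\ts$ with $w_{\ts}=w_\sigma$ is congruent to $\sigma$.
\end{theorem}

Since $\sigma$ and $\ts$ have the same distribution, we may assume that they are not constant. An interval $[p,q]$ with $0<q-p<1$ will be called a \emph{cap} of $\sigma$ if, modulo $1$, it is one of the sets $\{\sigma>r\}$ or $\{\sigma\geq r\}$. The integral of $\sigma$ over a subset of a cap, of positive measure, is strictly larger than its integral over any set of the same measure outside the cap. This has three consequences which we use repeatedly:
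\begin{itemize}
\item[(C1)] $F_s$ is strictly increasing near $t$ if $q-1<t<p<t+s<q$.
\item[(C2)] For $0<s<q-p$, we have $F_s<F_s(p)$ immediately to the left of $p$, and $F_s<F_s(q-s)$ immediately to the right of $q-s$.
\item[(C3)] Modulo $1$, the point $p$ is the only maximum point of $F_{q-p}$.
\end{itemize}

Theorem \ref{main} will be derived from three lemmas. In all of them $\sigma$ is non-constant and single-peaked, and $\ts$ is equivalent to $\sigma$.

\begin{lemma}\label{arc}
The inflow $\ts$ is single-peaked. For $0<s<1$, all the sets $\{F_s\geq y\}$ and $\{\tF_s\geq y\}$ are arcs.
\end{lemma}

To prove this, let $E=\{\sigma>r\}$ have measure $L\in(0,1)$, and let $\tilde E=\{\ts>r\}$, which has the same measure. Then
$$\max\tF_L=\max F_L=\int_E\sigma=\int_{\tilde E}\ts.$$
No other set of measure $L$ gives $\ts$ so large an integral, so $\tilde E$ is an arc.

Next write $\sigma=\int_0^\infty\chi_r\,dr$, where $\chi_r$ is the indicator function of $\{\sigma>r\}$. These arcs are nested, so there is an arc $[t_1,t_1+s]$ which, for each $r$, contains $\{\sigma>r\}$ or is contained in it. There is also an arc $[t_2+s,t_2+1]$, of length $1-s$, with this property. Each function $t\mapsto\int_t^{t+s}\chi_r$ is constant or trapezoidal, and it attains its maximum at $t_1$ and its minimum at $t_2$. It is therefore monotone on each of the two arcs joining $t_1$ to $t_2$. Integrating over $r$, the same holds for $F_s$. The argument applies equally to $\tF_s$, and Lemma \ref{arc} is proved.

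\begin{lemma}\label{par}
Let $0<s<1$ and $F_s(t_0)=\tF_s(\tilde t_0)=y$. Assume that $F_s<y$ immediately to the left of $t_0$, and that $\tF_s<y$ immediately to the left of $\tilde t_0$. Then there is $D\in[0,1)$ such that, modulo $1$,
\begin{equation}\label{arcs}\{F_s\geq y\}=[t_0,t_0+D],\qquad\{\tF_s\geq y\}=[\tilde t_0,\tilde t_0+D],\end{equation}
and we have $F_{s+D}(t_0)=\tF_{s+D}(\tilde t_0)$.
\end{lemma}

The two sets in (\ref{arcs}) are closed arcs by Lemma \ref{arc}, their left endpoints are $t_0$ and $\tilde t_0$, and their lengths are equal by Lemma \ref{win}. For the last assertion we may assume $D>0$. By (\ref{arcs}), the function
$$t\mapsto\int_t^{t+D}F_s(\tau)d\tau=\int_t^{t+s}F_D(\tau)d\tau$$
is maximal at $t_0$. Since $F_D$ is single-peaked, the maximum of its integral over all sets of measure $s$ is attained on an arc, and hence on $[t_0,t_0+s]$. So there is a number $z$ with $F_D\geq z$ on this arc and $F_D\leq z$ outside it, and by continuity $F_D(t_0)=z$. This number satisfies
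$$|\{F_D>z\}|\leq s\leq|\{F_D\geq z\}|.$$
As $F_D$ is continuous, these inequalities have only one solution $z$, which depends only on the distribution of $F_D$. The same reasoning for $\ts$ thus gives $\tF_D(\tilde t_0)=z$. Finally
$$F_{s+D}(t_0)=F_D(t_0)+F_s(t_0+D)=z+y=\tF_{s+D}(\tilde t_0),$$
which proves Lemma \ref{par}.

We measure the asymmetry of $\sigma$ on an interval $[p,q]$ of length $L$ by
\begin{equation}\label{h}h(u)=F_u(p)-F_u(q-u),\qquad0\leq u\leq L.\end{equation}
Note that $h(L-u)=h(u)$, and that reflecting $\sigma$ about the center of the interval changes the sign of $h$. The next lemma says that an inflow which is front-loaded on a cap is at least as front-loaded as any equivalent inflow.

\begin{lemma}\label{comp}
Let $[p,q]$ be a cap of both $\sigma$ and $\ts$, and let $L=q-p$.

(i) The functions $h$ and $\tilde h$ have the same zeros.

(ii) If $h\geq0$, then $\tF_s(p)\leq F_s(p)$ for all $0\leq s\leq L$.
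\end{lemma}

Observe first that $\tF_L(p)=\max\tF_L=\max F_L=F_L(p)$.

To prove (i), suppose that $0<u<L$ and $h(u)=0$, and set $y=F_u(p)=F_u(q-u)$. By (C2) and Lemma \ref{arc}, the set $\{F_u\geq y\}$ is the arc $[p,q-u]$. The arc $\{\tF_u\geq y\}$ has the same length, so it is of the form $[\tilde t_0,\tilde t_0+L-u]$. Lemma \ref{par} gives $\tF_L(\tilde t_0)=F_L(p)$, so $\tilde t_0=p$ modulo $1$, by (C3). Hence $\tF_u(p)=y=\tF_u(q-u)$, that is, $\tilde h(u)=0$. The converse follows by interchanging $\sigma$ and $\ts$.

To prove (ii), suppose that $\tF_{s_0}(p)>F_{s_0}(p)$ for some $s_0\in(0,L)$. Choose $0<\eta<\min(s_0,1-L)$ so small that
$$\tF_{s_0}(p-\eta)>F_{s_0}(p).$$
By (C3) we have $\tF_L(p-\eta)<F_L(p)$. Let $s$ be the largest number in $[s_0,L]$ for which $\tF_s(p-\eta)=F_s(p)$, and call this common value $y$. Then $s_0<s<L$.

By (C1), $\tF_s$ is strictly increasing near $p-\eta$, and by (C2), $F_s<y$ immediately to the left of $p$. So Lemma \ref{par} applies with $t_0=p$ and $\tilde t_0=p-\eta$, and the length $D$ is positive. On the other hand
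$$F_s(q-s)=y-h(s)\leq y,$$
so by (C2) we have $F_s<y$ immediately to the right of $q-s$. It follows that $p+D\leq q-s$. We have obtained
$$s<s+D\leq L,\qquad\tF_{s+D}(p-\eta)=F_{s+D}(p),$$
contradicting the choice of $s$. This proves Lemma \ref{comp}.

\medskip
We now prove Theorem \ref{main}, in three steps.

\emph{Step 1: agreement on a cap.} If the caps of $\sigma$ all have the same center, and so do those of $\ts$, then $\ts$ is a shift of $\sigma$, because corresponding caps have equal lengths. By Lemma \ref{arc} the roles of the two inflows can be interchanged, so we may assume that the caps of $\sigma$ are not concentric.

Regard the caps of $\sigma$ as nested intervals of the real line. As $r$ increases to the essential supremum of $\sigma$, the centers of the caps $\{\sigma>r\}$ converge to a point $m_*$, which belongs to every cap. After reversing time if necessary, some cap $I_1$ has its center to the right of $m_*$. Let $m>m_*$ be the supremum of the centers of the caps contained in $I_1$.

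This supremum is attained. Indeed, take a monotone sequence of such caps whose centers tend to $m$. Its limit is again of the form $\{\sigma>r\}$ or $\{\sigma\geq r\}$. The limit has positive length, since it has center $m$ and contains $m_*$, so it is a cap. Call it $I=[p,q]$, and let $L$ be its length.

Every cap contained in $I$ has center at most $m$. So for $0<u<L/2$, if $q-u$ lies in such a cap, then so does $p+u$. Consequently
$$h'(u)=\sigma(p+u)-\sigma(q-u)\geq0\qquad\text{for a.e. }0<u<L/2.$$
Also $h\not\equiv0$, since otherwise all the caps contained in $I$ would have center $m\neq m_*$. In view of $h(0)=0$ and $h(L-u)=h(u)$, we conclude that $h\geq0$ and that $\{h>0\}$ is an interval.

Shift $\ts$ so that its corresponding cap is $I$. By Lemma \ref{comp}(i), $\tilde h$ is nonzero exactly on the interval $\{h>0\}$, so it does not change sign. Reflecting $\ts$ about $m$ if necessary, we have $\tilde h\geq0$. Lemma \ref{comp}(ii) now applies in both directions, and gives $\tF_s(p)=F_s(p)$ for $0\leq s\leq L$. Thus $\sigma=\ts$ on $I$.

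\emph{Step 2: the largest interval of agreement.} Suppose that $\sigma\neq\ts$. Then the largest interval $J\supset I$ on which they agree has length less than $1$. From now on we write $J=[p,q]$ and $L=q-p$, and $h$ refers to $J$. Let $r_1$ be the essential infimum of $\sigma$ on $J$. We claim that
\begin{equation}\label{top}\sigma,\ts\geq r_1\ \text{ on }[p,q],\qquad\sigma,\ts\leq r_1\ \text{ on }[q,p+1].\end{equation}

Let $r>r_1$. If the arc $\{\sigma>r\}$ is not empty, it meets $J$ in a set of positive measure without containing $J$, so one of its endpoints is interior to $J$. This point is also the corresponding endpoint of $\{\ts>r\}$, and the two arcs have equal lengths, so they coincide. Therefore $\max(\sigma,r_1)=\max(\ts,r_1)$. In particular the two inflows agree on the arc $\{\sigma>r_1\}=\{\ts>r_1\}$. This arc overlaps $J$, because $\sigma$ is not constant on $I$, so by maximality it is contained in $J$. This proves (\ref{top}).

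Since $J$ contains caps with different centers, $h\not\equiv0$. Reflecting both inflows about the center of $J$ if necessary, we may assume that $h(u_0)<0$ for some $u_0\in(0,L)$.

\emph{Step 3: extension beyond $J$.} For small $\epsilon>0$ put
$$h_\epsilon(u)=F_u(p)-F_u(q+\epsilon-u).$$
Then $h_\epsilon(u_0)<0$, while $h_\epsilon(\epsilon)\geq0$ by (\ref{top}). Let $u$ be the largest zero of $h_\epsilon$ in $[\epsilon,u_0]$, and set $s=L+\epsilon-u\in(0,L]$. The window $[p,p+s]$ lies in $J$, so that
$$y:=F_s(p)=\tF_s(p),\qquad F_s(p+u)=y-h_\epsilon(u)=y.$$
For small $\eta>0$ we have $h_\epsilon(u+\eta)<0$, and hence
$$\int_{p+s-\eta}^{p+s}\ts=\int_{p+s-\eta}^{p+s}\sigma=\int_{p+u}^{p+u+\eta}\sigma-h_\epsilon(u+\eta)>r_1\eta.$$
By (\ref{top}), the integrals of $\sigma$ and $\ts$ over $[p-\eta,p]$ are at most $r_1\eta$. So both $F_s$ and $\tF_s$ are less than $y$ immediately to the left of $p$, and by (\ref{arcs}) the arcs $\{F_s\geq y\}$ and $\{\tF_s\geq y\}$ coincide. Thus $\tF_s(p+u)\geq y=F_s(p+u)$. The window in question is $[p+u,q+\epsilon]$, and the inflows agree on $[p+u,q]$, so
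$$\int_q^{q+\epsilon}\ts\geq\int_q^{q+\epsilon}\sigma.$$
The function $h$ is the same for the two inflows, so the argument also yields the opposite inequality. Equality for all small $\epsilon$ means that $\sigma=\ts$ on an interval to the right of $q$. This contradicts the maximality of $J$, and Theorem \ref{main} is proved.

\section{Analytic input rate}
\label{analytic}

For analytic inflows no restriction on the number of peaks is needed.

\begin{theorem}\label{an}
If $\sigma$ is a real-analytic inflow, then every inflow $\ts$ with $w_{\ts}=w_\sigma$ is congruent to $\sigma$.
\end{theorem}

We may assume that $\sigma$ is not constant. By (\ref{four}), the Fourier coefficients of $\ts$ have the same moduli as those of $\sigma$. Hence $\ts$ is also analytic, and it has the same minimal period, which by rescaling time we take to be $1$. Having the same distribution, the two inflows have the same range.

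Choose an open interval $R$ in this range which contains no critical value of either inflow. For $r\in R$, the solutions of $\sigma(t)=r$ on the circle form finitely many analytic branches $t_i(r)$. Put
$$\kappa_i(r)=t_i'(r)=1/\sigma'(t_i(r)).$$
If $\kappa_i\equiv\kappa_j$, then $t_j-t_i$ is constant, and by analytic continuation it is a period of $\sigma$, so $i=j$. After shrinking $R$, we may therefore assume that the $\kappa_i$ are distinct at every point of $R$, and likewise the $\tilde\kappa_i$. Denote by $t_+$ and $t_-$ the branches with the largest and the smallest derivative, so that $\kappa_+>0>\kappa_-$. Shrinking $R$ again, and interchanging the inflows if necessary, we may assume that
\begin{equation}\label{spread}\kappa_+-\kappa_-\geq\tilde\kappa_+-\tilde\kappa_-\qquad\text{on }R.\end{equation}
The function $s(r)=t_-(r)-t_+(r)\in(0,1)$ has negative derivative, so it has an analytic inverse $r(s)$ on an interval $S$. For $s\in S$, the point $t_+(r(s))$ is a local maximum point of $F_s$, since there
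\begin{equation}\label{sec}F_s'=0,\qquad F_s''=\frac1{\kappa_-}-\frac1{\kappa_+}<0.\end{equation}

For almost every $s\in(0,1)$, all critical points of $F_s$ are non-degenerate. Indeed, at a degenerate critical point we have $\sigma(t+s)=\sigma(t)$ and $\sigma'(t+s)=\sigma'(t)$. The case $\sigma'(t)=0$ accounts for finitely many values of $s$. In the remaining case the first equation locally defines $s$ as a smooth function of $t$, the second says that its derivative vanishes, and Sard's theorem applies. The same holds for $\tF_s$.

Non-degeneracy is an open condition in $s$. So, after shrinking $S$, the local maximum points of $F_s$ and $\tF_s$ form finitely many analytic branches $\tau_k(s)$ and $\tilde\tau_l(s)$. Let $v_k(s)$ and $\tilde v_l(s)$ be the corresponding values. Shrinking $S$ once more, any two of these analytic functions are either identical or nowhere equal. Let $v(s)$ be the value at $t_+(r(s))$.

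Differentiating, we find $v_k'(s)=\sigma(\tau_k+s)=\sigma(\tau_k)$, and in particular $v'(s)=r(s)$. So if $v_k\equiv v$, then $\tau_k=t_i(r(s))$ and $\tau_k+s=t_j(r(s))$ modulo $1$, for some $i,j$. This gives
$$\kappa_i-\kappa_j=-\frac{ds}{dr}=\kappa_+-\kappa_-,$$
which forces $t_i=t_+$. In the same way, if $\tilde v_l\equiv v$, then $\tilde\kappa_i-\tilde\kappa_j=\kappa_+-\kappa_-$ for the corresponding branches of $\ts$. By (\ref{spread}) these branches are $\tilde t_+$ and $\tilde t_-$, and equality holds in (\ref{spread}).

For a smooth function $F$ on the circle with non-degenerate critical points, we have as $\epsilon\downarrow0$
$$|\{y-\epsilon<F<y\}|=2\sqrt{2\epsilon}\sum_\tau|F''(\tau)|^{-1/2}+O(\epsilon),$$
where the sum is over the local maximum points with $F(\tau)=y$. Apply this to $F_s$ and $\tF_s$ with $y=v(s)$. By Lemma \ref{win} the two sums are equal. We have just seen that the first consists of the single point $t_+$, and that the second can contain only $\tilde t_+$. So it does contain $\tilde t_+$, and by (\ref{sec}) we obtain, on an interval of values of $r$,
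$$\kappa_++|\kappa_-|=\tilde\kappa_++|\tilde\kappa_-|,\qquad\frac1{\kappa_+}+\frac1{|\kappa_-|}=\frac1{\tilde\kappa_+}+\frac1{|\tilde\kappa_-|}.$$
The pairs $\kappa_+,|\kappa_-|$ and $\tilde\kappa_+,|\tilde\kappa_-|$ thus have the same sum and the same product, so that
$$(\kappa_+-\tilde\kappa_+)(\kappa_++\tilde\kappa_-)=0.$$
By analyticity one of the factors vanishes identically. Hence $\tilde t_+=t_0+t_+$ or $\tilde t_-=t_0-t_+$ for a constant $t_0$. Then $\ts(t_0\pm t)=\sigma(t)$ on an interval, and therefore for all $t$, which proves Theorem \ref{an}.

\section{Limits of uniqueness}
\label{limits}

We first show that smoothness cannot replace analyticity, and that one peak cannot be replaced by three.

\begin{theorem}\label{three}
There exist two positive $C^\infty$ inflows, each with three peaks per period, which are equivalent but not congruent.
\end{theorem}

Fix $0<\delta<1/7$. Let $b$ be a smooth pulse with one peak, positive on $(0,\delta)$ and zero elsewhere, which differs from its reflection $\check b(u)=b(\delta-u)$. Let $\tau_j$, $j\in\mathbb{Z}$, enumerate the set $\{0,\frac17,\frac37\}+\mathbb{Z}$ in increasing order, and put
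$$\sigma(t)=\sum_jb(t-\tau_j),\qquad\ts(t)=\sum_j\check b(t-\tau_j).$$
A shift of $\sigma$ has pulses of shape $b$. A reversal of $\sigma$ has pulses of shape $\check b$, but the three distinct spacings then occur in the opposite cyclic order. So $\sigma$ and $\ts$ are not congruent.

Averaging (\ref{de}) gives $w_\sigma=a\bar\sigma-a\int_0^1\sigma x_p\,dt$, and solving for $x_p$ we get
$$w_\sigma=a\bar\sigma-a^2\int_0^1\int_{-\infty}^t\sigma(t)\sigma(\tau)\,e^{-\lambda(t-\tau)-a\int_\tau^t\sigma}\,d\tau\,dt.$$
The contribution of pairs $\tau<t$ in the same pulse is unchanged when that pulse is reflected. The contribution of $\tau$ in pulse $i$ and $t$ in pulse $j>i$ is
$$e^{-\lambda(\tau_j-\tau_i-\delta)-a(j-i-1)\int b}\,P[b]\,P[\check b],\qquad P[b]=\int_0^\delta b(u)e^{-\lambda u-a\int_0^ub}du,$$
which is symmetric in $b$ and $\check b$. Hence $w_\sigma=w_{\ts}$. By Lemma \ref{win}, adding the same positive constant to both inflows preserves their equivalence, and Theorem \ref{three} follows.

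Next we show that one cannot dispense with either parameter. Varying only the amplitude, only the outflow constant, or only the frequency corresponds to moving along a straight line in the $(a,\lambda)$-plane.

\begin{theorem}\label{line}
For every straight line in the $(a,\lambda)$-plane there exist two positive, analytic, single-peaked inflows which are not congruent, but whose responses agree at all points of the line with $a,\lambda>0$.
\end{theorem}

Write the line as $\alpha a+\beta\lambda=\gamma$ with $\gamma\in\{0,1\}$, and choose $c>0$ with $c\beta\neq\alpha$. Given an analytic $1$-periodic function $f$ with small derivative, define a positive analytic inflow by
$$t=\theta+\beta f(\theta),\qquad\sigma(t)=\frac{c+\alpha f'(\theta)}{1+\beta f'(\theta)}.$$
It is single-peaked if $f'$ is. The graph of a primitive of $\sigma$ is the image of the graph of $f$ under the invertible linear map $(\theta,f)\mapsto(\theta+\beta f,c\theta+\alpha f)$. So $f$ and $\tilde f$ give congruent inflows only if
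\begin{equation}\label{cong}\tilde f(\theta)=f(\theta_0+\theta)+C\qquad\text{or}\qquad\tilde f(\theta)=-f(\theta_0-\theta)+C\end{equation}
for some constants $\theta_0,C$. Put $k=\lambda+ac$. For $(a,\lambda)$ on the line, the function $v=1-x_p$, expressed in the variable $\theta$, satisfies
\begin{equation}\label{vt}v'=\lambda(1+\beta f')-(k+\gamma f')v,\qquad w_\sigma=\lambda-\lambda\int_0^1v\,(1+\beta f')d\theta.\end{equation}

If $\gamma=0$, then (\ref{vt}) shows that $w_\sigma$ depends only on the moduli of the Fourier coefficients of $f$. We take, for small $\rho>0$,
$$f=\rho\cos2\pi\theta+\rho^2\cos4\pi\theta,\qquad\tilde f=\rho\cos2\pi\theta+\rho^2\sin4\pi\theta.$$
Both derivatives are single-peaked. The function $f$ is even, while $\tilde f$ is not even about any point, so (\ref{cong}) fails.

If $\gamma=1$, then $z=v-\lambda\beta$ satisfies $z'=\mu-(k+f')z$, with $\mu=\lambda(1-\beta k)$. Therefore
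$$\int_0^1z\,d\theta=\mu\int_0^\infty e^{-ks}K_f(s)ds,\qquad\int_0^1f'z\,d\theta=\mu-k\int_0^1z\,d\theta,$$
where $K_f(s)=\int_0^1e^{f(\theta-s)-f(\theta)}d\theta$. So $w_\sigma$ depends on $f$ only through $K_f$. With $\zeta=e^{2\pi i\theta}$ and small $\rho>0$, we take
$$e^f=|1-\rho_1\zeta|^2,\qquad e^{\tilde f}=|Q(\zeta)|^2,$$
$$Q(\zeta)=1-\rho^2-\rho\zeta+\rho^2\zeta^2,\qquad\rho_1=\frac{\rho}{\sqrt{1-2\rho^2+2\rho^4}}.$$
Let $c_n=c_{-n}$ be the Fourier coefficients of $|Q|^{-2}$. Since $Q$ has no zeros in the closed unit disc, the function $Q|Q|^{-2}=1/\bar Q$ has no positive frequencies, and its mean is $1/(1-\rho^2)$. This gives the Yule--Walker equations
$$(1-\rho^2)c_0-\rho c_1+\rho^2c_2=\frac1{1-\rho^2},\quad c_1=\rho c_0,\quad(1-\rho^2)c_2-\rho c_1+\rho^2c_0=0,$$
whence $c_2=0$ and $1/c_0=(1-\rho^2)(1-2\rho^2)$. It follows that both $K_f$ and $K_{\tilde f}$ are even trigonometric polynomials of degree one. Both equal $1$ at $s=0$, and their means are
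$$\frac{1+\rho_1^2}{1-\rho_1^2}\qquad\text{and}\qquad\frac{1-\rho^2+2\rho^4}{(1-\rho^2)(1-2\rho^2)},$$
which are equal by the choice of $\rho_1$. Hence $K_f=K_{\tilde f}$.

As $\rho\to0$, both $f/\rho$ and $\tilde f/\rho$ tend to $-2\cos2\pi\theta$ together with all their derivatives, so $f'$ and $\tilde f'$ are small and single-peaked. Finally, $e^{\tilde f}$ is a trigonometric polynomial of degree two, $e^f$ has degree one, and $e^{-f}$ is not a trigonometric polynomial. So (\ref{cong}) fails, and Theorem \ref{line} is proved.

\section{Extension to non-periodic input rate}
\label{general}

Theorem \ref{main} extends to a single pulse. By a \emph{pulse} we mean a non-negative integrable function on $\mathbb{R}$ with bounded support. Let $x$ be the solution of (\ref{de}) which vanishes before the pulse arrives, and let $W_\sigma(a,\lambda)=\lambda\int_{\mathbb{R}}x(t)dt$ be the total output.

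\begin{theorem}\label{pulse}
Let $\sigma$ be a pulse which is first non-decreasing and then non-increasing. If $\ts$ is any pulse with $W_{\ts}=W_\sigma$, then $\ts(t)=\sigma(t_0+t)$ or $\ts(t)=\sigma(t_0-t)$ for some $t_0$.
\end{theorem}

After shifting and rescaling time, we may assume that both pulses are supported in $[0,\frac13]$. Formula (\ref{v}) gives
$$W_\sigma(a,\lambda)=\lambda^2\int_0^\infty e^{-\lambda s}\int_{\mathbb{R}}\big(1-e^{-aF_s(t)}\big)dt\,ds,$$
so the inner integral is the same for the two pulses. For $s\leq\frac12$ it equals the corresponding integral over one period for the $1$-periodic extension of the pulse. The two extensions therefore have the same window distributions for $s\leq\frac12$, and in particular the same mean. For periodic inflows we have $F_{1-s}(t+s)=\bar\sigma-F_s(t)$ and $F_{s+1}=F_s+\bar\sigma$, so the distributions agree for all $s$. By Lemma \ref{win} and Theorem \ref{main} the extensions are congruent, and hence so are the pulses.

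In contrast, Theorem \ref{an} does not extend to almost-periodic inflows, for which, as in \cite{katriel}, the response is defined by the long-term average of $\lambda x$. Put $\phi(t)=\cos t+\sin2t$ and
$$\sigma_\pm(t)=5+\phi(t)+\phi(\pm\sqrt2\,t).$$
Formula (\ref{lap}) remains valid with the long-term mean in place of the integral over $t$. By Weyl's equidistribution theorem, the long-term distribution of $F_s$ is a translate of the convolution of the window distributions of the two periodic summands. Each of these is unchanged by time reversal, so $\sigma_+$ and $\sigma_-$ have the same response.

On the other hand, let $c(\omega)$ be the coefficient of $e^{i\omega t}$. The numbers $c(\omega)^2\overline{c(2\omega)}$ are unchanged by shifts, and are conjugated by time reversal. At $\omega=1$ and $\omega=\sqrt2$ they equal $(i/8,i/8)$ for $\sigma_+$, and $(i/8,-i/8)$ for $\sigma_-$. Hence $\sigma_-$ is not a shift or a reversal of $\sigma_+$, nor a uniform limit of such functions.

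\begin{thebibliography}{9}

\bibitem{acharya} J. Acharya, H. Das, O. Milenkovic, A. Orlitsky and S. Pan, String reconstruction from substring compositions, SIAM J. Discrete Math. 29 (2015), 1340--1371.

\bibitem{averkov} G. Averkov and G. Bianchi, Confirmation of Matheron's conjecture on the covariogram of a planar convex body, J. Eur. Math. Soc. 11 (2009), 1187--1202.

\bibitem{bianchi} G. Bianchi, Matheron's conjecture for the covariogram problem, J. London Math. Soc. (2) 71 (2005), 203--220.

\bibitem{bsv} G. Bianchi, F. Segala and A. Vol\v{c}i\v{c}, The solution of the covariogram problem for plane $C^2_+$ convex bodies, J. Differential Geom. 60 (2002), 177--198.

\bibitem{katriel} G. Katriel, Optimality of constant inflow for a linear system with a bottleneck entrance, arXiv:1912.05496 (2019).

\bibitem{massas} R. Massas and M. Margaliot, On the cost of entrainment in protein translation, arXiv:2607.25435 (2026).

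\bibitem{reimann} P. Reimann, Brownian motors: noisy transport far from equilibrium, Phys. Rep. 361 (2002), 57--265.

\bibitem{sadeghi} M. Sadeghi, M. A. Al-Radhawi, M. Margaliot and E. D. Sontag, No switching policy is optimal for a positive linear system with a bottleneck entrance, IEEE Control Systems Letters 3 (2019), 889--894.

\bibitem{wolansky} G. Wolansky, Diffusion's induced transport in periodic channels and an inverse problem, arXiv:0809.0569 (2008).

\end{thebibliography}

\end{document}
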